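# A short convergence proof for an exact penalty algorithm for hybrid systems with sliding modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pytlak and Suski proposed an exact penalty algorithm for optimal control problems with sliding modes and terminal constraints. We give a short proof of their convergence theorem: the penalty parameters are bounded, the descent function and the constraint violation tend to zero, and every accumulation point satisfies first order optimality conditions. As in their work, the controls form a compact convex set of piecewise smooth functions, and the terminal state obeys uniform first order sensitivity estimates. Our constraint qualification is weaker than theirs, provided that theirs is read with admissible directions. An example shows that this reading is necessary. The proof tests the direction finding subproblem with one explicit step and needs no matrix inversion, multipliers or separation theorem. The weak maximum principle is derived afterwards.

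## 1. Introduction

A hybrid system moves between finitely many discrete states. In the state $q$ its continuous state obeys
$$x'=f_q(x,u)$$
until a guard $\eta_q(x,u)$ reaches zero. If the vector fields on both sides of a switching surface point towards it, the trajectory slides along the surface ([7]).

Optimality conditions for hybrid systems go back to [14], and adjoint equations with jumps are derived in [3]. In [12] Pytlak and Suski treat problems with sliding modes by an exact penalty algorithm. The penalty parameter is adjusted by a test function of the kind used in [11]. The main result of [12] is the global convergence theorem, Theorem 3.1 there, whose proof is adapted from Pytlak and Vinter ([13]).

The principal step of that proof is the bound on the penalty parameter. It rests on a direction along which the derivatives of the equality constraints take exactly prescribed values ([12, Lemma 4.1]). The construction uses a simplex, perturbed barycentric coordinates and uniform estimates for the inverse of a control dependent matrix. Directions of this kind are also used in the recent paper [10]. Other approaches to exact penalization rely on error bounds or multiplier estimates (see [4]), or on limits of normalized stationarity conditions ([2]).

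We observe that only the *signs* of these derivatives matter. A direction with the right signs may carry some constraints past zero. The overshoot is harmless if the step length is a suitable multiple of the constraint violation. This yields one explicit penalty threshold for all controls. The inequality which gives the threshold also gives the optimality conditions, by a passage to the limit with a fixed comparison control. The auxiliary step sequences and $\varepsilon$-active sets of [12] are then not needed.

Several ingredients are known. Directions chosen by the signs of violated constraints appear in [8], and steps proportional to the violation in [13]. Our constraint qualification is a variant of the extended Mangasarian–Fromovitz condition (cf. [5]). The line search analysis is the usual one for the Armijo rule ([1]).

Like [12], we use the dynamics only through sensitivity estimates, called (S) below. They are quoted there without proof. Appendix A proves them when no switching occurs at a node of the control grid. Two details of the printed statement in [12] need correction. The directions in the constraint qualification must be admissible, and the slack variable must be nonnegative, which is automatic when there is an equality constraint. Section 5 shows why both corrections are needed.

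## 2. The hybrid system and its linearization

Fix nodes $t_0<t_1<\dots<t_N=t_f$. Controls take values in a compact convex set $U\subset\mathbb R^m$, are left continuous, and agree with a $C^1[t_{j-1},t_j]$ function on each cell. We write $\|\cdot\|$ for the $\mathcal L^2$ norm. The set $\mathcal U$ of admissible controls satisfies:

**(CC)** $\mathcal U$ is convex and compact in $\mathcal L^2$, and there is $L$ such that $\|u'-v'\|_\infty\le L\|u-v\|_\infty$ for all $u,v\in\mathcal U$.

The set $\mathcal U-\mathcal U$ is convex and symmetric, so its span $V$ consists of multiples of its elements. Hence $\|d'\|_\infty\le L\|d\|_\infty$ on $V$. By the Arzelà–Ascoli theorem the unit ball of $(V,\|\cdot\|_\infty)$ is totally bounded. Thus $V$ is finite dimensional and the two norms are equivalent on it.

The states $q=1,2$ correspond to $h(x)<0$ and $h(x)>0$. The state $q=3$ is the sliding motion on $\Sigma=\{h=0\}$, with
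$$f_3=f_1+a(f_2-f_1),\qquad a=\frac{h_xf_1}{h_x(f_1-f_2)}.$$
The denominator is nonzero on closed sliding arcs. The guards are $\eta_1=h$, $\eta_2=-h$ and $\eta_3=a(a-1)$, and an arc lasts as long as its guard is negative. On arrival at $\Sigma$ the numbers $h_xf_1$ and $h_xf_2$ are nonzero, and their signs decide between crossing and sliding. A sliding arc is followed by state 1 if $a=0$ and by state 2 if $a=1$. The initial continuous and discrete states are fixed, and $x^u$ denotes the trajectory of $u$.

The hypotheses (H1)–(H3) of [12] include the following, together with some uniform bounds.

**(H1)** The fields $f_q$ are $C^1$, $h$ is $C^2$, and $h_x\ne0$ on $\Sigma$.

**(H2)** The guards are $C^1$. At each switching time the guard $\eta$ of the arc which ends satisfies $\dot\eta:=\eta_xf^-+\eta_uu'\neq0$. Here $f^-$ and $f^+$ denote the velocities before and after the switching.

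**(H3)** For some $\varepsilon_t>0$ and all $u\in\mathcal U$, the switching times lie at least $\varepsilon_t$ from each other and from $t_f$.

For $d\in V$ the linearized trajectory $y=y^{u,d}$ solves
$$y'=(f_q)_xy+(f_q)_ud,\qquad y(t_0)=0, \tag{2.1}$$
and at each switching time $\tau$ it jumps according to
$$y^+=y^-+(f^--f^+)\vartheta,\qquad \vartheta=-\bigl(\eta_xy^-+\eta_ud(\tau)\bigr)/\dot\eta . \tag{2.2}$$
It is linear in $d$. In [12] sliding is written as $x'=f_3+h_x^Tz$, $h(x)=0$. Since $h_xf_3\equiv0$, both $z$ and its variation vanish, so the two descriptions agree.

The role of (H1)–(H3) in [12] is to supply sensitivity estimates. We need two of them, at the final time only.

**(S)** There are a constant $C$ and a function $o$, with $o(r)/r\to0$ as $r\downarrow0$, such that for all $u\in\mathcal U$ and $d\in\mathcal U-u$
$$|x^{u+d}(t_f)-x^u(t_f)|\le C\|d\|_\infty,\qquad |x^{u+d}(t_f)-x^u(t_f)-y^{u,d}(t_f)|\le o(\|d\|_\infty).$$

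These estimates are stated in [12, Section 2] and are used uniformly in $u$ in the convergence proof there. We keep (S) as an explicit hypothesis. If a switching coincides with a jump of the control, the gradients required by the algorithm may fail to exist.

## 3. Optimal control problem and the algorithm

Let $E$ and $I$ be disjoint finite sets. Put $\bar F_0(u)=\phi(x^u(t_f))$ and $\bar g_i(u)=g_i(x^u(t_f))$. The problem **(P)** is
$$\min_{u\in\mathcal U}\bar F_0(u)\quad\text{subject to}\quad \bar g_i(u)=0,\ i\in E,\qquad \bar g_j(u)\le0,\ j\in I.$$

**(H4)** The functions $\phi$ and $g_i$, $i\in E\cup I$, are continuously differentiable.

Set $\langle\nabla\bar F_0(u),d\rangle=\phi_x(x^u(t_f))\,y^{u,d}(t_f)$, and likewise for $\bar g_i$. The linearized constraints and their violation are
$$\ell_i(u,d)=\bar g_i(u)+\langle\nabla\bar g_i(u),d\rangle,\qquad \hat M(u,d)=\max\Bigl[0,\ \max_{i\in E}|\ell_i(u,d)|,\ \max_{j\in I}\ell_j(u,d)\Bigr].$$
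The constraint violation is $M(u)=\hat M(u,0)$, and the exact penalty function is $\bar F_c=\bar F_0+cM$. Its predicted change
$$\Delta_c(u,d)=\langle\nabla\bar F_0(u),d\rangle+c\,[\hat M(u,d)-M(u)]$$
is convex in $d$ and vanishes at $d=0$.

The direction finding subproblem is
$$\min_{d\in\mathcal U-u}\ \Delta_c(u,d)+\tfrac12\|d\|^2 .$$
This is the subproblem of [12] with its slack variable $\beta\ge0$ eliminated. The objective is strictly convex and continuous on a compact convex set, so there is a unique solution $d_c(u)$. The descent function and the penalty test function are
$$\sigma_c(u)=\Delta_c(u,d_c(u)),\qquad t_c(u)=\sigma_c(u)+M(u)/c .$$

**Algorithm.** The parameters are $\gamma,\rho\in(0,1)$, $c^0>0$ and $\kappa>1$.

1. Take $u_0\in\mathcal U$, $k=0$ and $c_{-1}=c^0$.
2. Take for $c_k$ the first $c$ among $c_{k-1},\kappa c_{k-1},\kappa^2c_{k-1},\dots$ with $t_c(u_k)\le0$. Stop if $\sigma_{c_k}(u_k)=0$.
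3. With $u=u_k$ and $c=c_k$, take for $\alpha_k$ the first $\alpha$ among $1,\rho,\rho^2,\dots$ with
$$\bar F_c(u+\alpha d_c(u))-\bar F_c(u)\le\gamma\alpha\sigma_c(u). \tag{3.1}$$
Put $u_{k+1}=u_k+\alpha_kd_{c_k}(u_k)$, increase $k$ and return to Step 2.

If the algorithm stops, we continue $\{u_k\}$ and $\{c_k\}$ as constant sequences.

The constraint qualification of [12], with admissible directions, is the following.

**(CQ)** For every $u\in\mathcal U$ the set $\mathcal F(u)=\{d\in\mathcal U-u:\langle\nabla\bar g_j(u),d\rangle<0,\ j\in I\}$ is nonempty. If $E\ne\emptyset$, then $0$ is an interior point of $\mathcal E(u)=\{(\langle\nabla\bar g_i(u),d\rangle)_{i\in E}:d\in\mathcal F(u)\}$.

We need less. Call $s$ a *sign vector* if $s_i=\pm1$ for $i\in E$ and $s_j=1$ for $j\in I$.

**(CQ′)** For every $u\in\mathcal U$ and every sign vector $s$ there is $d\in\mathcal U-u$ such that $s_i\ell_i(u,d)<M(u)$ for all $i\in E\cup I$.

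At each $u$, (CQ) implies (CQ′). Indeed, for small $\varepsilon>0$ some $d\in\mathcal F(u)$ has $\langle\nabla\bar g_i(u),d\rangle=-\varepsilon s_i$ for all $i\in E$. Then $s_i\ell_i(u,d)<s_i\bar g_i(u)\le M(u)$ for all $i\in E\cup I$.

Let $I_{0,u}$ be the set of $j\in I$ at which $\bar g_j(u)$ is largest. The optimality conditions at $\bar u$ are:

**(NC)** $M(\bar u)=0$, and $\langle\nabla\bar F_0(\bar u),d\rangle\ge0$ for every $d\in\mathcal U-\bar u$ such that $\ell_i(\bar u,d)=0$ for $i\in E$ and $\ell_j(\bar u,d)\le0$ for $j\in I_{0,\bar u}$.

**Theorem 3.1.** *Assume (CC), (S), (H4) and (CQ′). Then the algorithm is well defined, and*

*i) $\{c_k\}$ is bounded;*

*ii) $\sigma_{c_k}(u_k)\to0$ and $M(u_k)\to0$;*

*iii) every accumulation point of $\{u_k\}$ satisfies (NC).*

The theorem follows from uniform bounds for Steps 2 and 3.

**Proposition 3.2.** *Under the same assumptions:*

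*(i) there is $\bar c$ such that $t_c(u)\le0$ for all $u\in\mathcal U$ and $c\ge\bar c$;*

*(ii) for all $c,\varepsilon>0$ there is $\bar\alpha\in(0,1]$ such that (3.1) holds whenever $\sigma_c(u)\le-\varepsilon$ and $0<\alpha\le\bar\alpha$.*

## 4. Convergence results for the exact penalty algorithm

We first transfer (S) to the problem functionals.

**Lemma 4.1.** *Assume (CC), (S) and (H4). There is a function $\omega$, with $\omega(\alpha)\to0$ as $\alpha\downarrow0$, such that each $G\in\{\bar F_0\}\cup\{\bar g_i\}_{i\in E\cup I}$ satisfies*
$$\left|\frac{G(u+\alpha(v-u))-G(u)}{\alpha}-\langle\nabla G(u),v-u\rangle\right|\le\omega(\alpha) \tag{4.1}$$
*for all $u,v\in\mathcal U$ and $\alpha\in(0,1]$. Moreover, $G(u)$ and $\langle\nabla G(u),v-u\rangle$ are continuous in $(u,v)\in\mathcal U\times\mathcal U$.*

*Proof.* By (S) the map $u\mapsto x^u(t_f)$ is continuous, and hence so is $G$. Its increment along $\alpha(v-u)$ is $O(\alpha)$ and equals $\alpha y^{u,v-u}(t_f)+o(\alpha)$, uniformly in $u$ and $v$. The derivatives of $\phi$ and $g_i$ are bounded and uniformly continuous on a ball containing all terminal states. This gives (4.1). By (4.1), $\langle\nabla G(u),v-u\rangle$ is a uniform limit of continuous functions. ∎

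The only property of the subproblem that we use is
$$\sigma_c(u)\le\Delta_c(u,d)+\tfrac12\|d\|^2\qquad\text{for all }d\in\mathcal U-u. \tag{4.2}$$
It holds because $\sigma_c(u)$ does not exceed the optimal value. Taking $d=0$ gives $\sigma_c(u)\le0$.

*Proof of Proposition 3.2.* (i) For a fixed sign vector $s$ consider the sets
$$\{u\in\mathcal U:\ \text{some } v\in\mathcal U\text{ has } s_i\ell_i(u,v-u)<M(u)-\delta\text{ for all }i\in E\cup I\},\qquad\delta>0 .$$
They are open in $\mathcal U$ by Lemma 4.1, grow as $\delta\downarrow0$, and cover $\mathcal U$ by (CQ′). By compactness one of them equals $\mathcal U$. There are finitely many sign vectors, so one $\delta>0$ serves for all of them. Let $B$ bound $M(u)$, $\frac12\|d\|^2$ and all $|\langle\nabla G(u),d\rangle|$ for $u\in\mathcal U$ and $d\in\mathcal U-u$.

Given $u$, choose $s$ with $s_i\bar g_i(u)\ge0$ for $i\in E$, and let $d=v-u$ be a corresponding direction. Put
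$$\alpha=\frac{M(u)}{B+\delta}\in[0,1],\qquad\text{so that}\qquad M(u)-\alpha\delta=\alpha B\ge0 .$$
Then
$$\begin{aligned}
s_i\ell_i(u,\alpha d)&=(1-\alpha)s_i\bar g_i(u)+\alpha s_i\ell_i(u,d)\le M(u)-\alpha\delta, && i\in E\cup I,\\
-s_i\ell_i(u,\alpha d)&\le-\alpha s_i\langle\nabla\bar g_i(u),d\rangle\le\alpha B=M(u)-\alpha\delta, && i\in E .
\end{aligned}$$
Hence $\hat M(u,\alpha d)\le M(u)-\alpha\delta$. For $c\ge1$, inequality (4.2) at $\alpha d$ gives
$$t_c(u)\le\alpha B-c\alpha\delta+\alpha^2B+\alpha(B+\delta)/c\le\alpha\,(3B+\delta-c\delta).$$
We may therefore take $\bar c=1+3B/\delta$.

(ii) Let $d=d_c(u)$. By (4.1) and the convexity of $\Delta_c(u,\cdot)$,
$$\bar F_c(u+\alpha d)-\bar F_c(u)\le\Delta_c(u,\alpha d)+(1+c)\alpha\omega(\alpha)\le\alpha\,[\sigma_c(u)+(1+c)\omega(\alpha)].$$
Choose $\bar\alpha$ so that $(1+c)\omega(\alpha)\le(1-\gamma)\varepsilon$ on $(0,\bar\alpha]$. ∎

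*Proof of Theorem 3.1.* Steps 2 and 3 terminate by Proposition 3.2.

i) Step 2 rejects only values below $\bar c$, so $c_k\le\max[c^0,\kappa\bar c]$. Each increase multiplies the parameter by at least $\kappa$. Hence $c_k$ equals a constant $c$ for large $k$, and we consider only such $k$.

ii) The sequence $\bar F_c(u_k)$ is nonincreasing and bounded below. Fix $\varepsilon>0$. Whenever $\sigma_c(u_k)\le-\varepsilon$, Proposition 3.2(ii) gives $\alpha_k\ge\rho\bar\alpha$, so $\bar F_c$ drops by at least $\gamma\rho\bar\alpha\varepsilon$. This can happen only finitely often. Thus $\sigma_c(u_k)\to0$, and Step 2 gives $0\le M(u_k)\le-c\,\sigma_c(u_k)\to0$.

iii) Let $u_k\to\bar u$ along a subsequence. Then $M(\bar u)=0$. Fix $v\in\mathcal U$, apply (4.2) at $u_k$ with $d=v-u_k$, and pass to the limit by Lemma 4.1. We obtain
$$0\le\langle\nabla\bar F_0(\bar u),d\rangle+c\hat M(\bar u,d)+\tfrac12\|d\|^2\qquad\text{for all }d\in\mathcal U-\bar u. \tag{4.3}$$
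Let $d$ be as in (NC). The linearized constraints indexed by $E\cup I_{0,\bar u}$ hold at $0$ and at $d$, hence on the segment between them. The remaining ones have $\bar g_j(\bar u)<0$. So $\hat M(\bar u,\alpha d)=0$ for small $\alpha>0$. Insert $\alpha d$ in (4.3), divide by $\alpha$ and let $\alpha\downarrow0$. This gives $\langle\nabla\bar F_0(\bar u),d\rangle\ge0$. ∎

## 5. Remarks on the hypotheses

*The directions in (CQ) must be admissible.* As printed in [12], they range over $\mathcal U-\mathcal U$. The proof of Lemma 4.1 there uses $u+d\in\mathcal U$, and [10] states the condition in that form. With $\mathcal U-\mathcal U$ the theorem is false.

To see this, let $x'=u$ in $\mathbb R^2$ on $[0,1]$, with $x(0)=0$ and $\Sigma$ out of reach. Let $\mathcal U$ consist of the constant controls in the closed unit disc. Take $\phi=0$ and the single equality constraint $g(x)=x_1+2$. The printed condition holds, with $\mathcal E(u)=[-2,2]$.

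Here $u+d_c(u)$ is the projection of $u-(c,0)$ onto the disc. If $u\ne(-1,0)$, then $\sigma_c(u)\to-\infty$ as $c\to\infty$, so Step 2 terminates. Step 3 accepts $\alpha=1$ because $\bar F_c$ is affine on $\mathcal U$. From $u_0=(0,1)$ the second coordinate stays positive. The algorithm therefore generates an infinite sequence, and $M(u_k)\ge1$ throughout.

*The weaker condition is needed for applications.* If there is any constraint, (CQ) with admissible directions cannot hold on all of $\mathcal U$. At a minimizer $u$ of $\bar g_i$ we have $\langle\nabla\bar g_i(u),d\rangle\ge0$ for every $d\in\mathcal U-u$. Condition (CQ′) does not have this defect. It holds in the example above with $g(x)=x_1$, on taking $u+d=(-s,0)$.

*A local version.* If the algorithm is known to generate an infinite sequence, then (CQ′), or (CQ), is needed only at its accumulation points. The controls at which (CQ′) holds form an open subset of $\mathcal U$, which then contains the closure $K$ of a tail of the sequence. The proof of Proposition 3.2(i) applies with $u$ restricted to $K$, and i)–iii) follow as before.

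*The slack must be nonnegative.* Suppose that $E=\emptyset$, $\phi=0$, $u$ is strictly feasible, and $\beta<0$ is allowed. Then $\sigma_c(u)<0$ although $u$ minimizes $\bar F_c$, so Step 3 does not terminate.

## 6. Adjoint equations and the weak maximum principle

Given numbers $\mu_i$, $i\in E\cup I$, put $\psi=\phi+\sum_i\mu_ig_i$. Along the trajectory $\bar x$ of a control $\bar u$ define $p$ backwards in time by
$$p'=-(f_q)_x^Tp,\qquad p(t_f)=-\psi_x^T(\bar x(t_f)), \tag{6.1}$$
with the jump
$$p^-=p^+-\pi_\tau\eta_x^T,\qquad \pi_\tau=(p^+)^T(f^--f^+)/\dot\eta \tag{6.2}$$
at each switching time $\tau$.

**Theorem 6.1.** *Assume (H1)–(H3) and the hypotheses of Theorem 3.1, and let $\bar u$ be an accumulation point of $\{u_k\}$. There are numbers $\mu_i$, with $\mu_j\ge0$ and $\mu_j\bar g_j(\bar u)=0$ for $j\in I$, such that $\bar u$ maximizes over $v\in\mathcal U$ the functional*
$$H(v)=\int_{t_0}^{t_f}p^T(f_q)_u(\bar x,\bar u)\,v\,dt-\sum_\tau\pi_\tau\eta_u(\bar x(\tau),\bar u(\tau))\,v(\tau).$$

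*Proof.* If the maximum of finitely many convex functions is nonnegative on a convex set, then so is some convex combination of them ([6]). Applied to (4.3), this gives numbers $\mu_i$, nonnegative for $i\in I$, with
$$0\le\langle\nabla\bar F_0(\bar u),d\rangle+\sum_i\mu_i\ell_i(\bar u,d)+\tfrac12\|d\|^2,\qquad d\in\mathcal U-\bar u.$$
Since $\bar u$ is feasible, $d=0$ gives $\mu_j\bar g_j(\bar u)=0$. Replacing $d$ by $\alpha d$, dividing by $\alpha$ and letting $\alpha\downarrow0$ gives $\psi_xy(t_f)\ge0$, where $y=y^{\bar u,d}$.

On each arc $(p^Ty)'=p^T(f_q)_ud$. At a switching time, (2.2) and (6.2) give
$$(p^+)^Ty^+=(p^+)^Ty^-+\pi_\tau\dot\eta\,\vartheta=(p^-)^Ty^--\pi_\tau\eta_ud(\tau).$$
Summing over the arcs yields $H(\bar u+d)-H(\bar u)=-\psi_xy(t_f)\le0$. ∎

The differential–algebraic adjoints of [12] are obtained by projection. Differentiating $h_xf_3\equiv0$ shows that $h_x(f_3)_u=0$ and that $h_x^T$ solves the differential equation in (6.1) on sliding arcs. On these arcs put
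$$\nu=-h_xp/|h_x|^2,\qquad\lambda_f=p+\nu h_x^T,\qquad\lambda_h=\nu',$$
and elsewhere put $\lambda_f=p$. On sliding arcs we then have
$$\lambda_f'=-(f_3)_x^T\lambda_f+h_x^T\lambda_h,\qquad h_x\lambda_f=0 .$$
Replacing $p$ by $\lambda_f$ preserves $H$ and the relation $(p^-)^Tf^--\pi_\tau\eta_u\bar u'=(p^+)^Tf^+$, which follows from (6.2). It changes terminal values and jumps only by multiples of $h_x^T$.

This gives the conditions $(\mathrm{NC}^{13})$ and $(\mathrm{NC}^{31})$ of [12], except for the requirement there that $\mu\ne0$. That requirement has to be dropped. The cost already has multiplier one, and in the example with $\phi=0$ and $g(x)=x_1$ only $\mu=0$ is possible.

## 7. Conclusions

Under (CC), (S), (H4) and (CQ′), convergence of the algorithm follows from inequality (4.2) and the Armijo rule. A direction with the right signs, scaled by $M(u)/(B+\delta)$, gives the penalty threshold $1+3B/\delta$. A fixed comparison control gives the optimality conditions. The argument uses the dynamics only through (S) and the linearity of $y^{u,d}$ in $d$, so it is the same with and without sliding motion.

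## Appendix A. Proof of the sensitivity estimates

We verify (S) by the classical implicit function argument (cf. [9]).

**Proposition A.1.** *Assume (CC) and (H1)–(H3). Suppose that no switching occurs at a node: for every $u\in\mathcal U$ the one-sided values of the current guard at $t_0,\dots,t_N$ are negative. Then (S) holds.*

*Proof.* Fix $\bar u\in\mathcal U$. We show by induction that, for $u\in\mathcal U$ near $\bar u$, each arc has the same discrete state $q$ as for $\bar u$, and that its initial time $\tau(u)$ and initial point $\xi(u)$ extend to $C^1$ functions near $\bar u$ in $\bar u+V$. This is clear for the first arc.

Suppose that it holds for some arc. Let $X(\cdot,u)$ solve $x'=f_q(x,u(t))$, $x(\tau(u))=\xi(u)$, and put $e(t,u)=\eta_q(X(t,u),u(t))$. Apply the theorem on differentiable dependence on initial data and parameters in each cell. It shows that $X$ is continuous, is $C^1$ in $u$, and is jointly $C^1$ for $t$ off the nodes. In particular, $e(\cdot,u)\to e(\cdot,\bar u)$ uniformly as $u\to\bar u$.

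Suppose that the arc of $\bar u$ ends at a switching time $\bar\tau$. By (H2) and the implicit function theorem, $e(\cdot,u)$ has exactly one zero $\tau_+(u)$ in a fixed small interval $[\bar\tau-r,\bar\tau+r]$, and $\tau_+$ is $C^1$.

The arc of $u$ cannot end earlier. Before $\tau(\bar u)+\varepsilon_t/2$ this is excluded by (H3). On $[\tau(\bar u)+\varepsilon_t/2,\bar\tau-r]$ the function $e(\cdot,\bar u)$ has a negative upper bound, and hence so does $e(\cdot,u)$. For the first arc the latter argument applies on all of $[t_0,\bar\tau-r]$.

The next arc thus starts at the time $\tau_+(u)$ from the point $X(\tau_+(u),u)$. Its discrete state is determined by the signs of the nonzero numbers $h_xf_1$ and $h_xf_2$, or by the value $a\in\{0,1\}$, so it is the same as for $\bar u$. This completes the induction.

On the last arc the same bounds exclude a further switching, so $x^u(t_f)=X(t_f,u)$ is $C^1$ in $u$. Differentiating the state equation in a direction $d$ gives (2.1). Differentiating $e(\tau_+(u),u)=0$ and the continuity condition at $\tau_+(u)$ gives (2.2). The derivative of $x^u(t_f)$ is therefore $d\mapsto y^{u,d}(t_f)$. It is continuous in $u$ on the compact set $\mathcal U$, hence bounded and uniformly continuous. Integrating it along the segment from $u$ to $u+d$ gives both estimates in (S). ∎
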